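# The Computational Limits of Optimal Clustering with Bandit Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how far algorithms for clustering with bandit feedback can be both computationally efficient and statistically optimal. Yang, Zhong and Tan (2024) studied exact recovery of Gaussian clusters and asked for such algorithms when some distortion is allowed. We show that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, none exists when a small fraction of the arms may be misclassified. With Gaussian arms, no polynomial-time algorithm with polynomial lower-order terms comes within a factor smaller than $17/16$ of the optimal sample complexity. If entries of the observations can be missing, none comes within any polynomial factor. We complement these lower bounds with an efficient algorithm for multivariate exponential families. It is asymptotically optimal until the tolerance approaches the smallest cluster size. It also matches the optimal sample complexity for $r$ errors on every instance if it may make $30r$ errors. Along the way, we correct the published formula for the complexity of exact recovery.

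**Keywords:** clustering, $K$-means, multi-armed bandits, pure exploration, hardness of approximation

## 1. Introduction

Clustering a given set of points is hard in the worst case: minimizing the $K$-means objective is NP-hard, even approximately (Awasthi et al., 2015). Bandit feedback appears to remove this difficulty. In the model of Yang et al. (2024), $M$ arms form $K$ unknown clusters, the arms of a cluster share a distribution, and an agent pulls arms until it knows the partition with confidence $1-\delta$. The optimal number of pulls is defined by an optimization over exponentially many partitions. Yang et al. reduced it to a small convex program and built their algorithm, BOC, on that reduction.

They left two extensions open. The first is to retain efficiency and optimality when an approximate partition suffices. The second is to retain them for multivariate exponential families. We answer the first question negatively and the second positively. Tolerating errors reduces the number of pulls required, but makes that number computationally hard to attain.

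**Two Motivating Examples.** A retailer who divides thousands of customer groups into segments may accept that one percent of them are misplaced, and would like the full saving in survey cost that this permits. This is the Gaussian problem with a tolerance. Suppose next that each customer rates only some products, and that the chance of rating a product depends on the segment. The observations then form an exponential family of Gaussian vectors with missing entries. Here the cost of computational efficiency turns out to be far larger.

**Main Contributions.**

(i) In Section 4, we prove computational lower bounds on the sample complexity of approximate recovery. The loss is a factor of $17/16$ for Gaussian arms and exceeds every polynomial with missing entries. The reduction merges clusters in one place to free labels, which are then used to split clusters elsewhere.

(ii) In Section 5, we show that a minimum-weight matching captures this mechanism up to a constant factor in the tolerance. This yields an efficient algorithm for exponential families. It is optimal for small tolerances, and it matches the optimum for any tolerance if it may make $30$ times as many errors.

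(iii) The same mechanism is missing from the Hamming-distance lemma of Yang et al. In Example 1, that lemma fails, and BOC, as implemented through it, errs with probability close to $1/2$. Proposition 10 gives the corrected formula.

## 2. Literature Review

**Clustering and Its Hardness.** Awasthi et al. (2015) proved that $K$-means is hard to approximate by embedding edges as indicator vectors. Cohen-Addad et al. (2022) obtained the factor $1.06$ from hypergraph coverage. We use their coverage theorem, and the constant $17/16$ is inherited from their work. Encoding graph colouring through missing entries is also a known device (see Lee and Schulman, 2013). In these works, the difficulty is to find a good partition. The true partition of our instances is easy to find, and the difficulty is to know when to stop.

**Bandit Algorithms.** Instance-optimal fixed-confidence exploration was developed by Garivier and Kaufmann (2016), and extended to several correct answers by Degenne and Koolen (2019). For exact bandit clustering, Thuot et al. (2024) found no computational gap in the minimax rate, in contrast with the evidence for a gap in passive clustering (Even et al., 2024). Yavas et al. (2025) obtained asymptotic optimality on finite alphabets, without simplifying the minimization over all partitions. Chandran et al. (2026) treated parametric arms under a single-linkage definition of the clusters. All three bandit clustering papers require exact recovery. We know of no earlier computational lower bound for the approximate problem.

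Our algorithm follows the guess-and-verify pattern of Kiefer and Sacks (1963) and Karnin (2016). Its new ingredient is the certificate that it verifies.

## 3. Problem Setup and Preliminaries

**A Bandit Feedback Model with Exponential Families.** Let $\{P_\theta:\theta\in\Theta\}$ be a minimal regular natural exponential family on $\mathbb R^d$, indexed by its mean. The set $\Theta$ is open and convex, and
$$\mathrm{KL}(\theta,\theta')=\phi(\theta)-\phi(\theta')-\langle\nabla\phi(\theta'),\theta-\theta'\rangle,$$
where $\phi$ is the conjugate of the log-partition function.

Let $2\le K<M$. An *instance* $(c,\mathcal U)$ consists of a surjective labelling $c\in[K]^M$ and distinct centers $\mathcal U=[\mu(1),\dots,\mu(K)]$ in $\Theta$. Pulling arm $m$ returns an independent sample from $P_{\mu(c_m)}$. The agent knows $K$.

**Assumption 1.** *There are convex sets $\Theta_1\subseteq\Theta_2\subseteq\dots\subseteq\Theta$, whose interiors cover $\Theta$, such that $\|\theta\|$, $\|\nabla\phi(\theta)\|$ and $\mathbb E_\theta\|X-\theta\|^2$ are at most $B$ on $\Theta_B$. At rational points, membership in $\Theta_B$ and any number of bits of $\phi$ are computable in polynomial time.*

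Our lower bounds use two families.

- **Gaussian.** Here $P_\theta=\mathcal N(\theta,\mathbf I_d)$ and $\mathrm{KL}(\theta,\theta')=\frac12\|\theta-\theta'\|^2$. Take $\Theta_B=\{\|\theta\|\le B\}$ for $B\ge d$.
- **Missing entries.** There are $d/2$ products. The observation is $(I_i,I_iY_i)_{i\le d/2}$, with independent $I_i\sim\mathrm{Bernoulli}(p_i)$ and $Y_i\sim\mathcal N(y_i,1)$. Thus $\theta=(p_i,p_iy_i)_i$ and, with $\mathrm{kl}$ the binary relative entropy,
$$\mathrm{KL}(\theta,\theta')=\sum_i\Big(\mathrm{kl}(p_i,p_i')+\frac{p_i}2(y_i-y_i')^2\Big).\tag{1}$$
Take $\Theta_B=\{1/z\le p_i\le1-1/z,\ |y_i|\le z\}$ with $z=\lfloor\sqrt{B/(4d)}\rfloor$, for $B\ge16d$.

In both cases $\Theta_B$ is empty for smaller $B$. The *size* $Q$ of an instance is the least integer $Q\ge\max\{M,d\}$ such that the closed balls of radius $1/Q$ about the centers are disjoint and lie in $\Theta_Q$.

**Clustering up to a Tolerance.** An *answer* is any $a\in[K]^M$. Its number of errors is
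$$\mathrm{dist}(a,c)=\min_\sigma|\{m:a_m\ne\sigma(c_m)\}|,$$
where $\sigma$ ranges over the permutations of $[K]$. This distance satisfies the triangle inequality.

**Definition 1.** *An algorithm with stopping time $\tau_\delta$ and output $c^{\rm out}$ is $(r,\delta)$-PAC if, on every instance, it stops almost surely and $\Pr(\mathrm{dist}(c^{\rm out},c)>r)\le\delta$.*

Let $\mathrm{Alt}_r(a)$ be the set of pairs $(c',\mathcal U')$ with $c'$ surjective and $\mathrm{dist}(a,c')>r$. We allow the centers of $\mathcal U'$ to coincide. Such pairs are limits of instances, so no infimum is affected. For $\lambda$ in the probability simplex $\mathcal P_M$ and $\boldsymbol\theta\in\Theta^M$, put
$$I_r(\lambda,a,\boldsymbol\theta)=\inf_{(c',\mathcal U')\in\mathrm{Alt}_r(a)}\sum_m\lambda_m\mathrm{KL}(\theta_m,\mu'(c'_m)),$$
with $\inf\emptyset=\infty$. Writing $\boldsymbol\mu=(\mu(c_m))_m$, the hardness parameter is
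$$D_r^*=\Big(\max_a\sup_{\lambda\in\mathcal P_M}I_r(\lambda,a,\boldsymbol\mu)\Big)^{-1}.$$

**Efficient Algorithms.** Throughout, $L=\log(1/\delta)\ge1$.

**Definition 2.** *An algorithm with input $(M,K,d,r,\delta)$ has slack $s\ge1$ and ratio $\rho$ if it is $(\lfloor sr\rfloor,\delta)$-PAC and, for some constant $C\ge1$ and all inputs and instances,*
$$\mathbb E[\tau_\delta]\le\rho D_r^*L+Q^CL^{1-1/C}.\tag{2}$$
*It is efficient if it is a randomized Turing machine, with access to the bits of the observations, whose work through its decision after $t$ pulls is polynomial in $t,M,d,L$ and the lengths of the integer parts of the observations.*

Some control of the lower-order term is necessary. Otherwise an exhaustive search could be hidden in that term by carrying out one step of it per pull. The form (2) imposes no statistical obstacle.

**Proposition 3.** *Every $(r,\delta)$-PAC algorithm satisfies $\liminf_{\delta\to0}\mathbb E[\tau_\delta]/L\ge D_r^*$. If computation is unrestricted, some algorithm has slack $1$ and ratio $1$.*

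This is the analogue for our model of the characterization of Degenne and Koolen (2019). It is proved in Appendix C.4.

**Other Notations.** Cluster $k$ has $n(k)$ arms, and $n_{\min}=\min_kn(k)$. We write $S(t)$ for the total size of the $t$ largest clusters, with $S(t)=M$ for $t\ge K$.

## 4. Lower Bound

Our main result is that efficient algorithms cannot attain the benchmark of Proposition 3, even with a little slack.

**Theorem 4.** *Suppose that $\mathrm{NP}\not\subseteq\mathrm{BPP}$.*

*(i) In the Gaussian family, for every $\rho<17/16$ there is $\gamma>0$ such that no efficient algorithm has slack $1+\gamma$ and ratio $\rho$.*

*(ii) In the family with missing entries, there is $\gamma>0$ such that no efficient algorithm has slack $1+\gamma$ and ratio $(Md)^{C_0}$, for any constant $C_0$.*

*For any fixed rational $\varepsilon\in(0,1/3]$, both statements hold even if (2) is required only when $r=\lfloor\varepsilon M\rfloor$ and $n_{\min}\ge M^{1-\varepsilon}$.*

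The argument has three steps, all proved in Appendix B. The first turns a bandit algorithm into a decision procedure. Call an instance *$(R,\alpha)$-confusable* if, for every answer $a$, some $(c',\mathcal U')\in\mathrm{Alt}_R(a)$ satisfies $\mathrm{KL}(\mu(c_m),\mu'(c'_m))\le\alpha$ for all $m$.

**Lemma 5.** *Fix $\eta\in(0,1/3)$, and suppose that one of the two families admits an efficient algorithm with slack $s$ and ratio $\rho$. Given a rational instance of size at most $Q$ and integers $r\ge0$, $\alpha\ge1$, the following cases can be distinguished in randomized time polynomial in $Q$, $\alpha$ and the input length:*

*(a) the instance is $(\lfloor sr\rfloor,\alpha)$-confusable;*

*(b) $\rho D_r^*\le(1-3\eta)/\alpha$.*

The second step embeds an offline clustering problem. Take distinct points $\theta_1,\dots,\theta_N$ of either family, numbers $\gamma,\beta>0$, and positive integers $n,\kappa,\kappa'$ with
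$$\kappa+\gamma N+2<\kappa'\le N/3.\tag{3}$$
Put $h=Nn$, $W=\lceil(N-\kappa')/(2\varepsilon)\rceil$ and $M=h(1+2W)$. Append one coordinate, or one product that is rated with probability $1/2$. The instance has $K=N+W$ clusters:

- $N$ *core* clusters of $n$ arms. The $i$-th has center $\theta_i$, with mean $0$ in the new coordinate.
- $W$ *reservoirs* of $2h$ arms. The $l$-th has center $\theta_1$, with mean $l\Lambda$ in the new coordinate, where $\Lambda=\lceil\sqrt{8M\beta/\eta}\rceil$.

**Proposition 6.** *Let $r=\lfloor\varepsilon M\rfloor$.*

*(a) If some $\nu_1,\dots,\nu_\kappa$ satisfy $\max_i\min_l\mathrm{KL}(\theta_i,\nu_l)\le\alpha$, the instance is $(\lfloor(1+\gamma)r\rfloor,\alpha)$-confusable.*

*(b) If all $\nu_1,\dots,\nu_{\kappa'}$ satisfy $\frac1N\sum_i\min_l\mathrm{KL}(\theta_i,\nu_l)\ge\beta$, then $D_r^*\le1/((1-\eta)\beta)$.*

Each label saved in the core can be used to halve a reservoir, which costs no divergence and causes about $h$ errors. The tolerance therefore fixes how many centers an alternative may use in the core. The third step shows that the resulting offline question is hard.

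**Proposition 7.** *Let $1/\eta\ge100$ be an integer. There is $\gamma>0$ such that, subject to (3), distinguishing the hypotheses of Proposition 6(a) and 6(b) is NP-hard under randomized reductions, with*

- *$\alpha=1$ and $\beta=17/16-5\eta$, for Gaussian points with coordinates in $\{0,1\}$;*
- *$\alpha=2N$ and $\beta=b^2/(8N)$, for points with $N$ products, $p_i\in\{1/2,b^{-2}\}$ and $y_i\in\{0,b\}$. Here $b\ge2$ is any polynomially bounded integer.*

Section 5 shows that a constant slack removes the barrier of Theorem 4. This depends on how distortion is counted. The *pair distance*, which underlies the Rand index, counts the pairs of arms that are together in exactly one of two partitions.

**Theorem 8.** *Replace $\mathrm{dist}$ by the pair distance, and fix $\varepsilon\in(0,1)$ and $C_0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient algorithm for the family with missing entries has slack $M^{1-\varepsilon}$ and ratio $(Md)^{C_0}$.*

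## 5. Algorithm: Guess and Verify

In this section, the family is any one that satisfies Assumption 1, and $R$ is the number of errors that the algorithm may make. The proofs are in Appendix C.

### 5.1 A Matching Relaxation

The cost of moving weight $x$ of cluster $k$ and weight $x'$ of cluster $k'$ to a common center is
$$J_{kk'}(x,x')=\inf_{\nu\in\Theta}\big(x\,\mathrm{KL}(\mu(k),\nu)+x'\,\mathrm{KL}(\mu(k'),\nu)\big).$$
This function is concave and nondecreasing, and the weighted mean attains the infimum. For $w\in\mathcal P_K$ and $j\ge2$, define
$$G_1(w)=\min_{k\ne k'}J_{kk'}\Big(\min\Big\{1,\frac{R+1}{n(k)}\Big\}w_k,\ w_{k'}\Big),\qquad G_j(w)=\min_{\mathcal M}\sum_{\{k,k'\}\in\mathcal M}J_{kk'}(w_k,w_{k'}),$$
where $\mathcal M$ ranges over the families of $j$ disjoint pairs of clusters.

Call $j$ *admissible* if $j=1$ or $S(4j-3)\le R$. If $R<\min\{M,2(M-K)\}$, let $G_R^*$ be the maximum of $G_j(w)$ over $w$ and admissible $j$. Otherwise put $G_R^*=\infty$.

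**Lemma 9.** *If $R\ge\min\{M,2(M-K)\}$, then $\mathrm{Alt}_R(c)$ is empty. Otherwise, for every admissible $j$ and $w\in\mathcal P_K$, the allocation $\lambda_m=w_{c_m}/n(c_m)$ satisfies $I_R(\lambda,c,\boldsymbol\mu)\ge G_j(w)$.*

Thus $D_R^*\le1/G_R^*$. The next result bounds the loss in this relaxation.

**Proposition 10.** *For every instance and every $r\ge0$, $1/G_{30r}^*\le D_r^*$. If $r=0$ or $r\le n_{\min}-2$, then*
$$\frac1{D_r^*}=G_r^*=\max_{w\in\mathcal P_K}\min_{k\ne k'}J_{kk'}\Big(\frac{r+1}{n(k)}w_k,\ w_{k'}\Big).$$

For Gaussian arms, this formula reads
$$D_r^*=2\min_{w\in\mathcal P_K}\max_{k\ne k'}\Big(\frac{n(k)}{(r+1)w_k}+\frac1{w_{k'}}\Big)\|\mu(k)-\mu(k')\|^{-2}.\tag{4}$$
Yang et al. (2024, Section 4) state (4) for $r=0$ with the maximum restricted to $n(k)>1$. They derive it from a lemma asserting that alternatives at Hamming distance one suffice. The two formulas agree when at most one cluster is a singleton, but not in general.

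**Example 1.** Let $d=1$, $c=[1,2,3,3]$ and $\mathcal U=[0,1,b]$, with $b\to\infty$. The alternative $c'=[1,1,2,3]$, $\mathcal U'=[1/2,b,b+1]$ moves every mean by at most $1$. Hence $D_0^*\ge2$, whereas the restricted formula gives $O(b^{-2})$.

Now run BOC on $c=[1,1,2,3]$ and $\mathcal U=[0,b,b+1/b]$, with $\delta$ fixed. After one pull of each arm, its initialization splits whichever of $\{1,2\}$ and $\{3,4\}$ has the larger empirical gap. It therefore guesses $\{1\},\{2\},\{3,4\}$ with probability tending to $1/2$. At the fifth pull, its residual $Z_1$ is bounded in probability, while the restricted formula gives its margin $Z_2$ a value of order $b^2$. So BOC stops with this wrong partition. The fault lies in the evaluation of $Z_2$, and the stopping rule itself is sound.

### 5.2 Sampling and Stopping Rules

A *planner* takes a guessed instance and an accuracy $u$. It returns an answer $a$, an allocation $\lambda$ and a value $g\le I_R(\lambda,a,\tilde{\boldsymbol\mu})$, where $\tilde{\boldsymbol\mu}$ lists the guessed means. We use two planners.

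- The *exhaustive planner* achieves $g\ge1/D_R^*-u$ on the guessed instance.
- The *matching planner* returns the guessed partition and uses Lemma 9 to achieve $g\ge G_R^*-u$.

The matching planner runs in polynomial time. Each $G_j$ is concave and is evaluated by enumerating pairs or by minimum-weight matching, so the ellipsoid method maximizes it (Grötschel et al., 1988).

> **Algorithm 1: Guess and Verify.** Round $L$ up to an integer. In round $i=1,2,\dots$, put $B=2^i\lceil L^{1/9}\rceil$ and $u=1/(12B^2)$. All sample means use fresh pulls and are rounded to rational vectors with error at most $u/2$. If a check fails, start the next round.
>
> 1. Pull each arm $B^8$ times. Join two arms if their sample means are within $2u$. Check that there are exactly $K$ connected components. These define $\tilde c$. Let $\tilde\mu(k)$ be the sample mean of one arm of component $k$.
> 2. Check that $\tilde\mu(k)\pm3du\,\mathbf e\in\Theta_B$ for every $k$ and every standard basis vector $\mathbf e$.
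> 3. Obtain $(a,\lambda,g)$ from the planner. Check that $g\ge1/B$.
> 4. Pull each arm $m$ another $B^8+\lceil\lambda_m(L+i)/(g-\frac1{2B})\rceil$ times. Check that each new sample mean is within $2u$ of $\tilde\mu(\tilde c_m)$.
> 5. Output $a$.

### 5.3 Sample Complexity Analysis

**Theorem 11.** *With the matching planner, Algorithm 1 is efficient and $(R,\delta)$-PAC, and*
$$\mathbb E[\tau_\delta]\le L/G_R^*+Q^CL^{8/9}$$
*for an absolute constant $C$. It is therefore asymptotically optimal whenever $R=0$ or $R\le n_{\min}-2$. With $R=30r$, it has slack $30$ and ratio $1$.*

Theorem 11 limits how much Theorem 4 can be strengthened. The slack $1+\gamma$ cannot be raised to $30$. The hard instances have $r\le n_{\min}^{1/(1-\varepsilon)}$, and this exponent cannot be lowered below $1$.

## 6. Conclusion

Efficient and asymptotically optimal bandit clustering extends to multivariate exponential families and to tolerances nearly as large as the smallest cluster. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, it does not extend to arbitrary tolerances. With missing entries, the best efficient ratio falls from superpolynomial to at most $1$ as the slack grows from $1+\gamma$ to $30$.

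We do not claim that the constants $17/16$ and $30$ are sharp. It remains open to locate the critical slack, and to decide whether Gaussian arms admit a constant ratio at slack $1$.

## Appendix A. Auxiliary Lemmas

**Lemma 12.** *Run an $(R,\delta)$-PAC algorithm on $(c,\mathcal U)$. Fix an answer $a$ and $(c',\mathcal U')\in\mathrm{Alt}_R(a)$. Write the log-likelihood ratio of the two models after $t$ pulls as $A_t+Z_t$, where $A_t=\sum_mN_m(t)\mathrm{KL}(\mu(c_m),\mu'(c'_m))$, $N_m(t)$ counts the pulls of arm $m$, and $Z_t$ is a martingale. For finite $T$ and $\eta\in(0,1)$,*
$$\Pr\big(\tau_\delta\le T,\ c^{\rm out}=a,\ A_{\tau_\delta}\le(1-\eta)L\big)\le e^{-\eta L/2}+\Pr\Big(\max_{t\le T}Z_t>\eta L/2\Big).$$

*Proof.* The event $\{\tau_\delta\le T,\ c^{\rm out}=a\}$ has probability at most $\delta$ under $(c',\mathcal U')$. This extends to coinciding centers by continuity, since $T$ is finite. Where $A_{\tau_\delta}\le(1-\eta)L$ and $Z_{\tau_\delta}\le\eta L/2$, the likelihood ratio is at most $e^{(1-\eta/2)L}$. A change of measure gives the claim. ∎

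**Lemma 13.** *If the means stay in $\Theta_B$ and each moves by at most $x$, then each of $I_R(\lambda,a,\cdot)$, $1/D_R^*$ and $G_R^*$ either stays infinite or changes by at most $2Bx$.*

*Proof.* For fixed $c'$, the optimal centers are the $\lambda$-weighted means $\bar\theta_l$ of its blocks. The resulting cost is $\sum_m\lambda_m(\phi(\theta_m)-\phi(\bar\theta_{c'_m}))$. The block means lie in $\Theta_B$ and move by at most $x$, and $\phi$ is $B$-Lipschitz there. The same argument applies to the expressions defining $G_j$, whose weights sum to at most $1$. Minima and suprema preserve the bound. ∎

We use the following published result.

**Lemma 14** (Cohen-Addad et al., 2022, Theorem 4.1)**.** *For every $\xi>0$, given a $3$-uniform hypergraph on a vertex set $V$, it is NP-hard to distinguish whether some $|V|/2$ vertices meet every edge, or every set of at most $|V|/2$ vertices meets at most a $7/8+\xi$ fraction of the edges.*

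A hypergraph is *linear* if any two edges share at most one vertex.

**Lemma 15.** *Let $1/\eta\ge100$ be an integer. There is $\gamma>0$ for which the following problem is NP-hard under randomized reductions. The input is a linear $3$-uniform hypergraph with $N$ edges, and positive integers with $\kappa+\gamma N+2<\kappa'\le\eta^3N$. In the Yes case, some $\kappa$ vertices meet every edge. In the No case, any $\kappa'$ vertices meet at most $(7/8+\eta)N$ edges.*

*Proof.* Apply Lemma 14 with $\xi=\eta/10$. We may assume that $|V|$ exceeds any given constant. Put
$$q=|V|^2/\xi,\qquad\kappa=q|V|/2,\qquad\kappa'=(1+\xi)\kappa,\qquad N_0=\xi^{-3}\kappa.$$
Draw $N_0$ independent edges on $V\times[q]$. For each, choose a uniform original edge and an independent uniform copy of each of its vertices. A cover of size $|V|/2$ lifts to a cover of size $\kappa$.

In the No case, fix $X'\subseteq V\times[q]$ with $|X'|\le\kappa'$. Let $X$ contain each $v\in V$ independently, with probability equal to the fraction of its copies in $X'$. A drawn edge meets $X'$ with probability equal to the expected fraction of original edges met by $X$.

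That fraction is at most $(7/8+\xi)\max\{1,2|X|/|V|\}$, as one sees by passing to a random subset of $X$ of size $|V|/2$ when $X$ is larger. The variable $2|X|/|V|$ has mean at most $1+\xi$ and standard deviation at most $|V|^{-1/2}\le\xi$. So the probability is at most $(7/8+\xi)(1+2\xi)\le7/8+3\xi$. By Hoeffding's inequality and a union bound, with probability at least $1-4^\kappa e^{-2\kappa/\xi}$ every such $X'$ meets at most $(7/8+4\xi)N_0$ drawn edges.

Two drawn edges share two vertices with probability at most $3/q^2$. Delete every edge involved in such a pair. Since $3N_0/q^2=O(1/|V|)$, Markov's inequality shows that $N\ge(1-\xi)N_0$ edges remain with probability $1-o(1)$. Then $(7/8+4\xi)N_0\le(7/8+\eta)N$, $\kappa'\le\eta^3N$ and $\kappa'-\kappa\ge\xi^4N$. Take $\gamma=\xi^4/2$. ∎

**Lemma 16.** *Given a graph on $N$ vertices and an integer $b\ge2$, one can construct distinct points $\theta_v$ in the family with missing entries such that:*

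*(a) for every independent set $X$, some $\nu$ satisfies $\mathrm{KL}(\theta_v,\nu)\le2N$ for all $v\in X$;*

*(b) for adjacent $v,v'$ and every $\nu$, $\mathrm{KL}(\theta_v,\nu)+\mathrm{KL}(\theta_{v'},\nu)\ge b^2/8$.*

*Proof.* Use one product per vertex. In $\theta_v$, set
$$(p_i,y_i)=\begin{cases}(1/2,\ b)&\text{if }i=v,\\(1/2,\ 0)&\text{if }i\text{ is adjacent to }v,\\(b^{-2},\ 0)&\text{otherwise.}\end{cases}$$
For (a), give $\nu$ the parameters $p_i'=1/2$ and $y_i'=b\,\mathbf 1\{i\in X\}$. Products of the first two kinds contribute nothing to (1), and each other product contributes at most $\log2+1/2$. For (b), product $v$ alone contributes at least $\frac14((b-y_v')^2+y_v'^2)\ge b^2/8$. ∎

## Appendix B. Proofs of Section 4

### B.1 Proof of Lemma 5

Choose $\delta$ to be a power of $1/2$ with $L$ a sufficiently large polynomial in $Q$ and $\alpha$. In particular, let $Q^CL^{-1/C}\le\eta/\alpha$. Put $T=(1-\eta)L/\alpha$.

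In case (b), (2) gives $\mathbb E[\tau_\delta]\le(1-2\eta)L/\alpha$. By Markov's inequality, $\Pr(\tau_\delta\le T)\ge\eta$.

In case (a), fix an answer $a$ and its confusing alternative. Then $A_t\le(1-\eta)L$ for all $t\le T$. The increments of $Z_t$ are conditionally sub-Gaussian, with a variance proxy $v\ge1$ polynomial in $Q$ and $\alpha$:

- For Gaussian arms, $v=2\alpha$ suffices.
- With missing entries, (1) and $\mathrm{KL}\le\alpha$ give $|y_i'-y_i|\le\sqrt{2\alpha Q}$ and $|\operatorname{logit}p_i'|\le Q(\alpha+1)$. The log-likelihood ratio is therefore affine in the variables $I_i$ and $I_i(Y_i-y_i)$, with polynomially bounded coefficients.

Apply Lemma 12, the maximal inequality for sub-Gaussian martingales, and a union bound over the answers. Since $T\le L$,
$$\Pr(\tau_\delta\le T)\le K^M\big(e^{-\eta L/2}+e^{-\eta^2L/(8v)}\big).$$
This is at most $\eta/3$ for polynomially large $L$.

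Now simulate the algorithm on the given instance for $\lfloor T\rfloor$ pulls. The polynomially many bits that it reads can be generated in polynomial time, up to total variation $\eta/10$. A constant number of repetitions distinguishes the two stopping probabilities. ∎

### B.2 Proof of Proposition 6

Since $\varepsilon\le1/3$ and $\kappa'\le N/3$, we have $W\ge N$ and
$$h(N-\kappa')\le r\le h(N-\kappa'+1).$$

*(a)* Fix an answer $a$. Group the core clusters by their nearest $\nu_l$, and subdivide if necessary to obtain exactly $\kappa$ blocks. Give each block its center $\nu_l$, with mean $0$ in the new coordinate.

In each of $N-\kappa$ reservoirs, sort the arms by their labels in $a$ and deal them alternately into two blocks. Leave the other reservoirs whole, and keep all reservoir centers. The resulting $c'$ has $\kappa+W+(N-\kappa)=K$ blocks, and every arm has divergence at most $\alpha$.

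Any permutation matches the halves of a split reservoir to two different labels of $a$. If these labels occur $n_1$ and $n_2$ times in the reservoir, at most $\lceil n_1/2\rceil+\lceil n_2/2\rceil\le h+1$ of its $2h$ arms agree. Using $h\ge N$ and (3),
$$\mathrm{dist}(a,c')\ge(h-1)(N-\kappa)\ge h(N-\kappa-1)>h(N-\kappa'+1)+\gamma hN\ge(1+\gamma)r.$$

*(b)* Take $a=c$. Let $\lambda$ spread mass $1-\eta$ uniformly over the core arms and mass $\eta$ uniformly over all arms. Any $(c',\mathcal U')$ falls into one of three cases.

1. Some block contains a reservoir arm and an arm of another cluster. The new coordinate then contributes at least $\eta\Lambda^2/(8M)\ge\beta$ to the cost.
2. The core arms occupy at most $\kappa'$ blocks. The cost is then at least $(1-\eta)\beta$, by hypothesis.
3. Neither holds. If reservoir $l$ is divided into $t_l$ blocks, then $\sum_l(t_l-1)\le N-\kappa'-1$. Matching reservoir $l$ to its largest block causes at most $2h(1-1/t_l)\le h(t_l-1)$ errors in it. The core has $h$ arms in total, so $\mathrm{dist}(c,c')\le h(N-\kappa')\le r$.

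Only the first two cases occur in $\mathrm{Alt}_r(c)$. Hence $I_r(\lambda,c,\boldsymbol\mu)\ge(1-\eta)\beta$. ∎

### B.3 Proof of Proposition 7

We reduce from Lemma 15, with one point per edge.

**Gaussian family.** Let $\theta_e$ be the indicator vector of edge $e$. In the Yes case, the basis vectors of the cover place every point within divergence $1$ of a center.

In the No case, group the edges by the nearest of any $\kappa'$ centers. Consider a group of $f\ge1$ edges, with vertex degrees $f_v$ and maximum degree $f_*$. Its total squared distance to any center is at least $3f-\sum_vf_v^2/f$.

Call $v$ heavy if $f_v\ge\eta f$. There are at most $3/\eta$ heavy vertices. An edge with $t$ heavy vertices satisfies $t\le1+\binom t2$, and each pair of vertices lies in at most one edge. So the heavy degrees sum to at most $f+5/\eta^2$, and
$$\frac1f\sum_vf_v^2\le\frac{f_*}f\Big(f+\frac5{\eta^2}\Big)+3\eta f\le f_*+\frac5{\eta^2}+3\eta f.$$
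The groups are disjoint, so the values $f_*$ sum to at most the number of edges met by some $\kappa'$ vertices. The total squared distance is therefore at least
$$3N-(7/8+\eta)N-5\kappa'/\eta^2-3\eta N\ge(17/8-9\eta)N.$$
Dividing by $2N$ gives the claim.

**Missing entries.** Apply Lemma 16 to the graph in which two edges are adjacent when they are disjoint. The edges through a common vertex form an independent set, which settles the Yes case.

A pairwise intersecting family in a linear $3$-uniform hypergraph either has a common vertex or has at most seven edges. Indeed, an edge avoiding $v$ meets at most three edges through $v$. Without a common vertex, all degrees are thus at most three, and any one edge meets at most six others.

In the No case, $\kappa'$ intersecting families therefore contain at most $(7/8+\eta)N+7\kappa'<N$ edges. For any $\kappa'$ centers, two disjoint edges must share their nearest center. Lemma 16(b) then gives an average divergence of at least $b^2/(8N)$. ∎

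### B.4 Proof of Theorem 4

Embed the points of Proposition 7 with $n=N^{\lceil3/\varepsilon\rceil}$. Since $M=O(N^2n)$, we have $n_{\min}=n\ge M^{1-\varepsilon}$ for large $N$.

We arrange that $\rho\le(1-3\eta)(1-\eta)\beta/\alpha$. In part (i), this holds for small $\eta$. In part (ii), fix $\eta=1/100$. Then $\beta/\alpha=b^2/(16N^2)$, while $M$ and $d$ do not depend on $b$, so a polynomially large $b$ suffices.

In both cases, the instance is rational and has polynomial size. By Proposition 6, the Yes and No cases give cases (a) and (b) of Lemma 5. An efficient algorithm would thus place an NP-hard problem in BPP. ∎

### B.5 Proof of Theorem 8

The proof of Lemma 5 does not depend on the choice of distance. Put $\xi=\varepsilon/4$. It is NP-hard to distinguish $N$-vertex graphs with independence number at least $N^{1-\xi}$ from those with independence number at most $N^\xi$ (Zuckerman, 2007, derandomizing Håstad, 1999). Place two arms at each point of Lemma 16, so that $K=N$ and $M=2N$. Let $r=\lceil3N^{1+\xi}\rceil$, with $N$ large.

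In the first case, take an independent set $X$ of size $\lceil N^{1-\xi}\rceil\le N/2$. Merge its clusters at the center from Lemma 16(a), and split $|X|-1$ other clusters. The new partition is at pair distance at least $|X|^2$ from $c$. Every answer is thus at distance at least $|X|^2/2>M^{1-\varepsilon}r$ from one of the two partitions. So the instance is $(\lfloor M^{1-\varepsilon}r\rfloor,2N)$-confusable.

In the second case, suppose that no block of $c'$ contains arms of adjacent vertices. Its blocks then have at most $2N^\xi$ arms, and its distance from $c$ is at most $MN^\xi+N\le r$. Hence every alternative to $c$ has such a block, and costs at least $b^2/(8M)$ under uniform weights. Thus $D_r^*\le8M/b^2$. Take $b$ polynomially large and apply Lemma 5. ∎

## Appendix C. Proofs of Section 5

### C.1 Proof of Lemma 9

Choose one arm from each cluster of $c$, and one from each block of a surjective $c'$. The two sets share at least $2K-M$ arms, which have distinct labels in both partitions. So $\mathrm{dist}(c,c')\le\min\{M,2(M-K)\}$, which proves the first claim.

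Now fix $(c',\mathcal U')\in\mathrm{Alt}_R(c)$ with cost $\Gamma$, and write $\psi_k(l)=\mathrm{KL}(\mu(k),\mu'(l))$. Let $f(k)\ne f'(k)$ be labels attaining the smallest and second smallest values of $\psi_k$. Call arm $m$ a *stray* if $c'_m\ne f(c_m)$. With
$$e_k=\frac{w_k}{n(k)}\big(\psi_k(f'(k))-\psi_k(f(k))\big)\ge0,$$
we have
$$\Gamma\ge\sum_kw_k\psi_k(f(k))+\sum_{m\text{ stray}}e_{c_m}.\tag{5}$$

**Case $j=1$.** If $f(k)=f(k')$ for some $k\ne k'$, then $\Gamma\ge J_{kk'}(w_k,w_{k'})\ge G_1(w)$. Otherwise $f$ is a permutation, so there are at least $R+1$ strays. Let $k$ minimize $e_k$, define $k'\ne k$ by $f(k')=f'(k)$, and put $x=\min\{1,(R+1)/n(k)\}$. By (5),
$$\begin{aligned}\Gamma&\ge w_k\psi_k(f(k))+x\,n(k)e_k+w_{k'}\psi_{k'}(f(k'))\\&\ge xw_k\psi_k(f'(k))+w_{k'}\psi_{k'}(f'(k))\ge G_1(w).\end{aligned}$$

**Case $j\ge2$.** Since $S(4j-3)\le R<M$, we have $4j-3<K$. Take a maximal family of disjoint pairs with $f(k)=f(k')$, and let $i_1$ be its size. If $i_1\ge j$, (5) gives the claim.

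Otherwise, let $\mathcal K$ be the set of unpaired clusters. The map $f$ is injective on $\mathcal K$. Hence the arms outside $\mathcal K$ and the strays in $\mathcal K$ together number more than $R$.

Let $\mathcal T$ consist of the $4j-3-2i_1$ clusters of $\mathcal K$ with the smallest $e_k$. The arms outside $\mathcal K$ and the arms in $\mathcal T$ together number at most $S(4j-3)\le R$. So $\mathcal K$ has more strays than $\mathcal T$ has arms, and the last sum in (5) is at least $\sum_{k\in\mathcal T}n(k)e_k$. Put $O_k=\{f(k),f'(k)\}$ for $k\in\mathcal T$ and $O_k=\{f(k)\}$ otherwise. Then
$$\Gamma\ge\sum_kw_k\max_{l\in O_k}\psi_k(l).\tag{6}$$

Within $\mathcal K$, take a maximal family of disjoint pairs with $O_k\cap O_{k'}\ne\emptyset$, and let $i_2$ be its size. The sets $O_k$ of the remaining clusters are disjoint subsets of $[K]$. Therefore
$$(K-2i_1)+(4j-3-2i_1)-4i_2\le K,$$
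so $i_1+i_2\ge j$. Each of these disjoint pairs shares a label and contributes at least $J_{kk'}(w_k,w_{k'})$ to (6). Thus $\Gamma\ge G_j(w)$. ∎

### C.2 Proof of Proposition 10

Fix $a$ and $\lambda$, and put $w_k=\sum_{m:c_m=k}\lambda_m$ and $I=I_r(\lambda,a,\boldsymbol\mu)$. We may assume that $\mathrm{dist}(a,c)\le r$, since otherwise $I=0$. Then $\mathrm{Alt}_{2r}(c)\subseteq\mathrm{Alt}_r(a)$.

**Step 1 (Choose $j$).** Let $R=30r$. We show that $I\le G_R^*$, and may assume that $G_R^*$ is finite. Let $H(t)$ be the sum of $\lfloor n(k)/2\rfloor$ over the $t$ largest clusters. If $H(K)\le2r$, then $2(M-K)\le4H(K)\le R$, which is excluded.

So there is a least $j$ with $H(j)>2r$. The $j$ largest clusters have at least two arms each, and hence $S(j-1)\le3H(j-1)\le6r$. If $j\ge2$, then $S(4j-3)\le5S(j-1)\le R$. Thus $j$ is admissible.

**Step 2 (Merge and split).** Take any $j$ disjoint pairs, and merge each pair at its weighted mean. From each of the $j$ largest original clusters, move $\lfloor n(k)/2\rfloor$ arms to a new block, with the same center as the block that they leave. There are again $K$ blocks. No block contains more than $\lceil n(k)/2\rceil$ arms of a split cluster, so the distance from $c$ is at least $H(j)>2r$. Hence $I$ is at most the sum of $J_{kk'}(w_k,w_{k'})$ over the pairs. For $j\ge2$, this gives $I\le G_j(w)$.

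For $j=1$, it handles the terms of $G_1$ with $n(k)\le R+1$. If $n(k)\ge R+2\ge4r+2$, instead move the $2r+1$ lightest arms of cluster $k$ into cluster $k'$ and reoptimize that center. The distance from $c$ is $2r+1$, and the moved weight is at most $(R+1)w_k/n(k)$. So $I\le G_1(w)$.

This proves the first claim. When $r=0$, we have $j=1$, and Lemma 9 gives the formula.

**Step 3 (Small tolerances).** Let $R=r\le n_{\min}-2$. Relabel $a$ so that it differs from $c$ on exactly $e=\mathrm{dist}(a,c)$ arms. Given $k\ne k'$, at least $n(k)-e$ arms satisfy $a_m=c_m=k$. Move the $r+1-e$ lightest of them into cluster $k'$. Their weight is at most
$$\frac{r+1-e}{n(k)-e}\,w_k\le\frac{r+1}{n(k)}\,w_k.$$
The new labelling $c'$ is surjective and differs from $a$ on exactly $r+1$ arms. All other arms satisfy $a_m=c_m=c'_m$. A permutation other than the identity changes at least two labels, and so causes at least $2n_{\min}-(r+1)>r$ disagreements among those arms.

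Thus $\mathrm{dist}(a,c')>r$, and $I\le G_1(w)$. Together with Lemma 9, this gives $G_r^*\le1/D_r^*\le\max_wG_1(w)\le G_r^*$. ∎

### C.3 Proof of Theorem 11

We treat both planners. Let $V=1/G_R^*$ for the matching planner and $V=D_R^*$ for the exhaustive one, evaluated at the true instance.

The Hessian of $\phi$ is the inverse covariance matrix, so it is at least $\mathbf I_d/Q$ on $\Theta_Q$. The centers are more than $2/Q$ apart. Hence $J_{kk'}(1/M,1/M)\ge1/(MQ^3)$, and evaluating $G_1$ at $w_k=n(k)/M$ gives $V\le Q^4$. In particular, rounding $L$ only affects the lower-order term.

**Correctness.** Condition on the history before Step 4 of round $i$, and suppose that $\mathrm{dist}(a,c)>R$. Acceptance forces each unrounded sample mean into the closed ball of radius $3u$ about $\tilde\mu(\tilde c_m)$. By Step 2, this ball lies in $\Theta_B$.

Let $\theta_m$ minimize $\mathrm{KL}(\cdot,\mu(c_m))$ over the ball, and let $N_m$ be the number of pulls of arm $m$ in Step 4. First-order optimality gives
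$$\langle\nabla\phi(\theta_m)-\nabla\phi(\mu(c_m)),\,x-\theta_m\rangle\ge0$$
for all $x$ in the ball. Whenever the sample mean lies there, the likelihood ratio of $\theta_m$ to $\mu(c_m)$ is therefore at least $\exp(N_m\mathrm{KL}(\theta_m,\mu(c_m)))$.

The true instance belongs to $\mathrm{Alt}_R(a)$. So the acceptance probability is at most
$$\exp\Big(-\sum_mN_m\mathrm{KL}(\theta_m,\mu(c_m))\Big)\le\exp\Big(-(L+i)\frac{I_R(\lambda,a,\boldsymbol\theta)}{g-1/(2B)}\Big)\le e^{-L-i}.$$
The last step uses Lemma 13 and $6Bu=1/(2B)$. Summing over $i$ bounds the error probability by $\delta$.

**Sample complexity.** Round $i$ uses at most $3MB^8+2B(L+i)$ pulls. Put $B_*=1152Q^4$. Rounds with $B<B_*$ occur only if $L\le B_*^9$, and together they use $Q^{O(1)}$ pulls.

Consider a round with $B\ge B_*$. Call it *good* if all its unrounded sample means are within $u/2$ of the true means. By Chebyshev's inequality, it fails to be good with conditional probability at most $8MQ/(B^8u^2)\le B^{-3}$.

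In a good round, $\tilde c$ is the true partition, the guessed centers are within $u$ of the true ones, and the check in Step 2 passes. By Lemma 13,
$$g-\frac1{2B}\ge\frac1V-2Bu-u-\frac1{2B}\ge\frac1V-\frac1B.$$
Since $B\ge2V$, the check in Step 3 passes. So does the check in Step 4. The algorithm therefore stops, and the round uses at most
$$(V+2V^2/B)(L+i)+3MB^8$$
pulls. The first round with $B\ge B_*$ has $L^{1/9}\le B\le2B_*+4L^{1/9}$ and $i=O(\log Q)$. For that round, the last display is at most $VL+Q^{O(1)}L^{8/9}$.

From that round on, each round fails with probability at most $B^{-3}\le2^{-9}$, and the worst-case cost grows by a factor of at most $2^8$ per round. The event that this first round is not good thus contributes
$$O\big(B^{-3}(MB^8+B(L+i))\big)\le Q^{O(1)}L^{8/9}$$
to the expectation. Altogether, $\mathbb E[\tau_\delta]\le VL+Q^CL^{8/9}$, so the algorithm also stops almost surely.

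With the matching planner, every step takes polynomial time. The remaining claims follow from Proposition 10 and the lower bound proved next. ∎

### C.4 Proof of Proposition 3

The upper bound is Appendix C.3 with the exhaustive planner and $R=r$.

For the lower bound, assume that $D_r^*>0$, and fix $v>1/D_r^*$ and $\eta\in(0,1)$. For every answer $a$ and allocation $\lambda$, some member of $\mathrm{Alt}_r(a)$ has cost below $v$. By compactness of $\mathcal P_M$, finitely many alternatives suffice for all $a$ and $\lambda$.

Put $T=(1-\eta)L/v$. The event $\{\tau_\delta\le T\}$ is covered by finitely many events of the form in Lemma 12, and their number does not depend on $\delta$. By that lemma and Doob's inequality, each has probability at most $e^{-\eta L/2}+O(T/L^2)$, which tends to zero. Hence $\liminf_{\delta\to0}\mathbb E[\tau_\delta]/L\ge(1-\eta)/v$. Let $\eta\downarrow0$ and $v\downarrow1/D_r^*$. ∎
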